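# A Counting Proof of the Minimax Theorem for Budgeted Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that a random walk solves every inverse-nonnegative game against a budgeted adversary. The mean length of the walk gives the value, and its last step gives the optimal strategy. We prove this theorem by a direct count, with no potential function or auxiliary lemmas. Every complete play partitions the words that fit within the budget, and each round pays for one part. The same proof covers budgets that depend on the order of the actions.

## 1 Introduction

Consider the following game. In each round a Player and an Adversary each name a side, $L$ or $R$, and the Player pays \$1 if they agree. The game ends once the Adversary has named both sides. The Player's best strategy is to toss a coin in the first round and afterwards to name the side that the Adversary has not yet used. Against $LLR$ her three expected payments are $\frac12,0,1$.

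These numbers can be found by counting. The words that do not end the game are the empty word $\varepsilon$ and the words $L^k,R^k$ with $k\ge1$. Give a word of length $k$ the weight $2^{-k}$. In front of each word put $L$, then $LL$, then $LLR$, and record the first prefix for which the result contains both letters.

| Round | Prefix | Words first completed by this prefix | Their weight | Payment |
|---|---|---|---|---|
| 1 | $L$ | $R,RR,\dots$ | $1$ | $1/2$ |
| 2 | $LL$ | none | $0$ | $0$ |
| 3 | $LLR$ | $\varepsilon,L,LL,\dots$ | $2$ | $1$ |

Each payment is half the weight in its row. Another complete play would put the same words into different rows, so the total is always $3/2$. We show that this count proves the main theorem of Abernethy and Warmuth [1, Theorem 3.1] in full.

### 1.1 Potentials and Counting

Abernethy, Warmuth and Yellin [3] found the random-walk solution for the experts game, and [1] extended it to inverse-nonnegative matrices and monotone budgets. The conference version [2] considers constraints on the sequence of actions.

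The upper bound in [1] has four steps. It attaches a potential to every state. It couples the walks from two neighboring states to relate their potential difference to a last-step probability (Lemma 3.1 there). It then rewrites each round's cost as a potential difference (Lemma 3.2), and finally telescopes. One can avoid the coupling by *defining* the strategy through potential differences, as in the fixed-horizon analyses of [5, 6]. That gives the value, but it leaves unproved the optimality of the last-step strategy.

Our proof replaces the four steps by one partition. It never compares two walks or subtracts two expectations. It also never reorders the actions, which is why it handles order-dependent budgets at no extra cost.

Several ingredients are borrowed. The strategy for count budgets, the matrix identities (1) and the random Adversary of the lower bound come from [1, 3]. The event that one extra action exhausts the budget occurs in the proof of [1, Lemma 3.1]. Our observation is that, along a play, these events already partition the words that make up the value. The device is modeled on the method of Guibas and Odlyzko [4], who append a pattern to each word avoiding it and classify the words by where the pattern is first completed.

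## 2 Setting

### 2.1 Budgets and Words

A *word* is a finite sequence of actions from $[n]$. A *budget* declares each word *live* or *dead*, subject to one rule:

> **(D)** Inserting letters anywhere in a dead word leaves it dead.

To exclude games that never start or can never end, we assume that $\varepsilon$ is live and that some word is dead.

In [1] the budget is a nonincreasing function $\delta:\mathbb N_0^n\to\{0,1\}$. A word is live when its *state* $\mathbf s$, the vector of its letter counts, has $\delta(\mathbf s)=1$. We call these *count budgets*. They satisfy (D), since insertion can only increase the counts.

Fix an $n\times n$ matrix $M$. The history $h$ is initially empty. While $h$ is live, the Player chooses a probability vector $\mathbf u(h)$, the Adversary chooses $i\in[n]$, the Player pays $\mathbf u(h)^\top M\mathbf e_i$, and the history becomes $hi$. The *value* is
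$$V=\inf_{\mathbf u}\ \sup_{\text{plays}}\ (\text{total cost}),$$
where an infinite play costs the upper limit of its partial sums.

The round that exhausts the budget is charged, as in the description of the game in [1] and in its theorem. (The displayed definition of $V$ there has $\delta(\mathbf s_t)$ where $\delta(\mathbf s_{t-1})$ is needed.)

### 2.2 Inverse-nonnegative Matrices

Assume that $M$ is invertible and that $M^{-1}$ has nonnegative entries. No row of $M^{-1}$ is zero, so its row sums $r_i$ are positive. Put
$$|M^{-1}|=\sum_i r_i,\qquad v=\frac1{|M^{-1}|},\qquad q_i=v\,r_i,\qquad \mathbf m_i=\frac{\mathbf e_i^\top M^{-1}}{r_i}.$$
The column $\mathbf q=vM^{-1}\mathbf 1$ and the rows $\mathbf m_i$ are probability vectors. Multiplying them by $M$ gives
$$M\mathbf q=v\mathbf 1,\qquad \mathbf m_iM=\frac{v}{q_i}\,\mathbf e_i^\top. \tag{1}$$
Thus every move of the Player costs $v$ against $\mathbf q$, while $\mathbf m_i$ costs $v/q_i$ against action $i$ and nothing against the others.

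## 3 The Minimax Strategy

### 3.1 Known Budget

Draw $I_1,I_2,\dots$ independently from $\mathbf q$. For a live word $h$, let $\operatorname{stop}(h)$ be the least $k$ for which $h\,I_k\cdots I_1$ is dead. We call $I_{\operatorname{stop}(h)}\cdots I_1$ the *playout* from $h$. Note that the newest draw is written first. For a count budget the order is irrelevant, and $\operatorname{stop}(h)$ is exactly the stopping time of the random walk of [1] from the state of $h$.

The stopping time has finite mean. Indeed, fix a dead word and cut the draws into blocks of its length. The blocks spell that word independently with the same positive probability, and by (D) the walk stops by the end of the first block that does.

Give a word $x=x_1\cdots x_k$ the weight $q(x)=q_{x_1}\cdots q_{x_k}$, with $q(\varepsilon)=1$. By (D), $\operatorname{stop}(\varepsilon)>k$ exactly when $I_k\cdots I_1$ is live. Summing over $k\ge0$ gives
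$$\Lambda:=\mathbb E\operatorname{stop}(\varepsilon)=\sum_{x\text{ live}}q(x). \tag{2}$$

**Theorem 3.1** (Abernethy and Warmuth [1], for count budgets). *The value of the game is $v\Lambda=\Lambda/|M^{-1}|$. The strategy*
$$\mathbf w(h)=\mathbb E\,\mathbf m_{I_{\operatorname{stop}(h)}}^\top$$
*is optimal for the Player, and pays exactly $v\Lambda$ on every play that ends. Independent draws from $\mathbf q$ are optimal for the Adversary. The same holds from any live history $h$, with $\mathbb E\operatorname{stop}(h)$ in place of $\Lambda$.*

*Proof.* Fix a play $i_1,i_2,\dots$ with histories $h_t=i_1\cdots i_t$. For each round $t$ let
$$X_t=\{x:\ h_{t-1}\,x\text{ is live and }h_{t-1}\,i_t\,x\text{ is dead}\}.$$
By (D), the sequence $x,\ h_1x,\ h_2x,\dots$ stays dead once it dies, and it does die if the play ends. So the sets $X_t$ are disjoint sets of live words, and they contain every live word if the play ends.

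Also by (D), the playouts from $h_{t-1}$ whose last draw is $i_t$ are exactly the words $i_tx$ with $x\in X_t$. Each occurs with probability $q_{i_t}q(x)$. By (1), round $t$ therefore costs
$$\mathbf w(h_{t-1})^\top M\mathbf e_{i_t}=\frac{v}{q_{i_t}}\sum_{x\in X_t}q_{i_t}\,q(x)=v\sum_{x\in X_t}q(x).$$
By (2), the total is at most $v\Lambda$, with equality if the play ends.

Conversely, an Adversary who draws from $\mathbf q$ reaches each live history $x$ with probability $q(x)$. By (1) and (2), any strategy $\mathbf u$ then has expected cost
$$\sum_{x\text{ live}}q(x)\,\mathbf u(x)^\top M\mathbf q=v\Lambda,$$
so some play costs at least $v\Lambda$. The expectation may be taken term by term because the cost per round is bounded and $\Lambda<\infty$.

To start from a live history $h$, apply the above to the budget in which $x$ is live when $hx$ is. $\square$

As noted in [1], the Player need not compute $\mathbf w(h)$. If her draws are private, she has the same expected cost when she runs one fresh playout in each round and uses $\mathbf m_i$ for its last draw $i$.

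### 3.2 Unknown Budget

Now let the budget $\delta$ be drawn from a known prior. Write $\delta(h)=1$ if $h$ is live and $\delta(h)=0$ otherwise. Let $\Lambda_\delta$ and $\mathbf w_\delta$ be as in Theorem 3.1, and assume $\mathbb E\Lambda_\delta<\infty$. Averaging gives the following analogue of Luo and Schapire's result for a random horizon [5, Theorem 2]. The formula and the strategy are those proposed in [1, Theorem 3.2].

**Corollary 3.2.** *If neither side is told $\delta$, the value is $v\,\mathbb E\Lambda_\delta$, and $\bar{\mathbf w}(h)=\mathbb E[\mathbf w_\delta(h)\mid\delta(h)=1]$ is optimal.*

*Proof.* During play, both sides learn about $\delta$ only that the game has not ended. Against $\bar{\mathbf w}$, a pure Adversary strategy is therefore one action sequence, independent of $\delta$, that is followed until the game ends. At every history $h$ that is live with positive probability,
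$$\mathbb E[\delta(h)\,\bar{\mathbf w}(h)]=\mathbb E[\delta(h)\,\mathbf w_\delta(h)].$$
So $\bar{\mathbf w}$ and $\mathbf w_\delta$ have the same expected cost in each round. Their costs are nonnegative by (1), and summing over rounds gives at most $v\,\mathbb E\Lambda_\delta$. Drawing from $\mathbf q$ requires no knowledge of $\delta$ and forces this amount. $\square$

Theorem 3.2 of [1] asserts the same value when the Adversary is told $\delta$, but that version is false. Let $M$ be the $2\times2$ identity, choose $j\in\{1,2\}$ uniformly, and end the game when action $j$ is first played. Then $v=\frac12$ and $\Lambda_\delta=2$, so the formula gives $1$. An Adversary who knows $j$ can open with the other action. This costs the Player $\frac12$ on average and leaves the budget untouched. By Theorem 3.1 he can then force a further cost of $1$, so the value is at least $\frac32$.

## 4 Applications

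In both examples $M$ is the identity, so $\mathbf q$ is uniform and $v=1/n$.

1. Let a word be dead when every letter occurs more than $k$ times. This is the experts game with one erring expert per round. We recover the value found in [3], which is $1/n$ times the expected time to collect $k+1$ complete sets of $n$ coupons.

2. Let a word be dead when it contains a fixed word $p_1\cdots p_\ell$ as a subsequence. Here $\Lambda=n\ell$, so the value is $\ell$. If the longest prefix matched by the history is $p_1\cdots p_j$, the last draw of every playout is $p_{j+1}$, and the Player puts all her weight on that action. Writing the newest draw first matters here. In the usual order the last draw would always be $p_\ell$, and for the pattern $12$ the resulting strategy would pay without bound on $222\cdots$.

## 5 Open problems

The example in Section 3.2 leaves open the value of the game in which only the Adversary knows the budget. His actions then carry information about $\delta$, and the averaging argument fails. Can an optimal move in that game still be sampled from a single playout of a suitable process?
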